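# Exact ball comparison of four methods of order six: algebraic and transcendental radii

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine the optimal radii of convergence of four sixth order methods in Banach space under a center condition on the first derivative. A radius is optimal if it is the largest one valid for all spaces, operators and domains satisfying the hypotheses. Three of the methods are those compared by Argyros and George, and the fourth is the Newton–Jarratt method. Under a center-Lipschitz condition with constant 1, the first three radii are algebraic numbers, while the fourth is larger than all of them and is transcendental. We also construct an eighth order method whose optimal radius under the classical Lipschitz condition with constant 1 is transcendental.

**Keywords:** Jarratt-type methods; Banach space; optimal radius of convergence; Mahler's method.

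**AMS Subject Classification:** Primary 65J15; Secondary 65H10, 11J81.

## 1. Introduction

We study iterations of the form

$$
\begin{aligned}
y_n&=x_n-\tfrac23F'(x_n)^{-1}F(x_n),\\
z_n&=x_n-MF(x_n),\\
x_{n+1}&=z_n-KF(z_n)
\end{aligned}\tag{1.1}
$$

for finding a zero $\alpha$ of $F:\Omega\subset\mathcal E_1\to\mathcal E_2$, where $\mathcal E_1,\mathcal E_2$ are real Banach spaces and $\Omega$ is open and convex. Put $T=F'(x_n)^{-1}F'(y_n)$. *Methods 1 and 2*, due to Hueso, Martínez and Teruel [9], use respectively

$$
M=\left[-\tfrac12I+\tfrac98T^{-1}+\tfrac38T\right]F'(x_n)^{-1},\qquad M=\left[\tfrac58I+\tfrac38T^{-2}\right]F'(x_n)^{-1},
$$

and both use

$$
K=\left[-\tfrac94I+\tfrac{15}8T^{-1}+\tfrac{11}8T\right]F'(y_n)^{-1}.
$$

*Method 3*, due to Montazeri et al. [12], uses

$$
M=\left[\tfrac{23}8I-3T+\tfrac98T^2\right]F'(x_n)^{-1},\qquad K=\left[\tfrac52I-\tfrac32T\right]F'(x_n)^{-1}.
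$$

*Method 4* is the Newton–Jarratt method of Cordero et al. [5]:

$$
K=2\,[3F'(y_n)-F'(x_n)]^{-1},\qquad M=\tfrac12\left[F'(x_n)^{-1}+K\right].
$$

All four have order six for smooth systems and need the same evaluations. Methods 1–3 are (1.1)–(1.3) of Argyros and George [1], with the misprints corrected. In particular, (1.3) as printed there lacks the factor $2/3$ and has $F(x_n)$ in place of $F(z_n)$.

In [1], the error of each substep is majorized by a scalar function $g_i$, and a radius is obtained from the equations $g_i(t)=1$. Later comparisons, such as [2, 14], also provide sufficient radii. These are lower bounds, so they do not tell which method has the larger ball. Optimal radii are known for Newton's method, beginning with the value $2/(3L)$ under a Lipschitz condition [15, 17, 8]. Worst-case radii of a higher order Newton method on univariate quartics are computed numerically in [16].

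We find the limit of the approach of [1] when the radius is to depend only on the center modulus $\omega_0$.

* Theorem 2.1 gives the best possible functions $g_i$, and hence the optimal radii $R_1,\dots,R_4$.
* Theorem 2.2 puts these functions in closed form for methods 1–3. The radii are algebraic when $\omega_0$ is a sum of rational powers with positive algebraic coefficients.
* Theorem 3.1 shows that $R_4$ is transcendental for every such $\omega_0$. Thus no majorant built from algebraic functions with algebraic coefficients can give the optimal radius of the Newton–Jarratt method.
* Theorem 3.2 gives a specially constructed method with a transcendental radius under the full Lipschitz condition.

For $\omega_0(t)=L_0t$ we obtain

$$
L_0R_3=0.277\ldots,\quad L_0R_2=0.303\ldots,\quad L_0R_1=0.304\ldots,\quad L_0R_4=0.309\ldots
$$

We know of no earlier transcendence result for the optimal radius of a method with rational coefficients under algebraic hypotheses.

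The proofs identify the worst error with weighted $\ell^1$ norms of series in noncommuting variables. That shift operators attain such norms is a standard fact. The same norms occur as distances between hidden Markov models, where Kiefer [10] showed that they are hard to evaluate exactly.

Section 2 contains the convergence analysis, Section 3 the transcendence proofs, and Section 4 the numerical comparison.

## 2. Local convergence

We first define the scalar functions. Let $\omega_0:[0,\infty)\to[0,\infty)$ be continuous, strictly increasing and unbounded, with $\omega_0(0)=0$. Put $W(t)=\int_0^t\omega_0(s)\,ds$ and

$$
a=\omega_0(t),\qquad \beta=\frac{W(t)}t,\qquad g_1(t)=\frac13+\frac23\cdot\frac{a+\beta}{1-a},\qquad b=\omega_0(tg_1(t)).
$$

Let $A,B$ be noncommuting letters. For a formal series $E=\sum_wE(w)\,w$ over the words in these letters, set

$$
|E|=\sum_w|E(w)|\,a^{i(w)}b^{j(w)},
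$$

where $i(w)$ and $j(w)$ count the letters $A$ and $B$ in $w$. Substituting operators of norms at most $a$ and $b$ into $E$ gives an operator of norm at most $|E|$.

Replace $F'(x_n)$ by $I-A$ and $F'(y_n)$ by $I-B$, and expand all inverses in geometric series. Then $M$ and $K$ become series with constant term $I$. Define

$$
k=|K-I|,\quad m=|M-I|,\quad S=|(K-I)(M-I)|,\quad \tilde S=|(K-I)M|,
$$

$$
g_2(t)=m+\beta(1+m),\qquad g_3(t)=S+\beta\tilde S+(1+k)\frac{W(tg_2(t))}{t}.\tag{2.1}
$$

Let $(0,\rho)$ be the interval on which $a<1$, $b<1$ and, for method 4, $a+3b<2$. On this interval the $g_i$ are finite, continuous and strictly increasing. Their limits at zero are $\frac13,0,0$.

Since $g_1\to\infty$ as $a\to1$, the quantity $b$ reaches 1 before $a$ does, and $g_1>1$ at that point. For method 4, $g_2\to\infty$ as $a+3b\to2$. Hence there is a unique $R\in(0,\rho)$ with

$$
\max\{g_1(R),g_2(R),g_3(R)\}=1.\tag{2.2}
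$$

We write $R_1,\dots,R_4$ for its values for the four methods.

Open and closed balls are denoted by $U$ and $\bar U$. We work under the conditions (C):

**(c1)** $F$ is continuously Fréchet differentiable, $F(\alpha)=0$, and $F'(\alpha)$ has a bounded inverse.

**(c2)** $\|F'(\alpha)^{-1}(F'(x)-F'(\alpha))\|\le\omega_0(\|x-\alpha\|)$ for all $x\in\Omega$.

**(c3)** $\bar U(\alpha,\|x_0-\alpha\|)\subset\Omega$.

The *optimal radius* of a method is the largest $r$ such that (C) and $\|x_0-\alpha\|<r$ always imply that the iteration is well defined and converges to $\alpha$.

The extremal operators will come from the following lemma.

**Lemma 2.1.** *Let $x,y,z$ be distinct nonzero points of a finite-dimensional normed space $X$, with $\|x-z\|=\|x\|+\|z\|$. Let vectors $h_x,h_z$ and linear operators $A_x,A_y$ satisfy*

$$
\|h_p\|<W(\|p\|)\quad(p=x,z),\qquad \|A_p\|<\omega_0(\|p\|)\quad(p=x,y).
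$$

*Then there is a compactly supported $C^\infty$ map $G:X\to X$ such that $\|G'(\xi)\|\le\omega_0(\|\xi\|)$ for all $\xi$, and*

$$
G(0)=0,\quad G(x)=h_x,\quad G(z)=h_z,\quad G'(x)=A_x,\quad G'(y)=A_y.
$$

*Proof.* Choose a small $\varepsilon>0$ and $c<1$ with $\|h_p\|\le cW(\|p\|-2\varepsilon)$ for $p=x,z$. Put

$$
G_p(\xi)=\frac{W\big((\|p\|-\varepsilon-\max\{\|\xi-p\|,\varepsilon\})_+\big)}{W(\|p\|-2\varepsilon)}\,h_p .
$$

This Lipschitz map equals $h_p$ on $U(p,\varepsilon)$ and is supported in $\bar U(p,\|p\|-\varepsilon)$. The two supports are disjoint and miss $U(0,\varepsilon)$. Since $\|p\|-\|\xi-p\|\le\|\xi\|$, the derivative of $G_x+G_z$ has norm at most $c\,\omega_0((\|\xi\|-\varepsilon)_+)$ almost everywhere. Convolve $G_x+G_z$ with a smooth probability density supported in $U(0,\varepsilon)$. The result $G_0$ has the required values, and $\|G_0'(\xi)\|\le c\,\omega_0(\|\xi\|)$.

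It remains to correct the derivatives. Fix a smooth $\psi:\mathbb R\to[0,1]$ equal to 1 on $(-\infty,-2]$ and to 0 on $[-1,\infty)$. For $p=x,y$ put $\chi_p(\xi)=\psi(\eta\log\|\xi-p\|_2)$ and $\chi_p(p)=1$, where $\|\cdot\|_2$ is a Euclidean norm and $\eta>0$. Define

$$
G(\xi)=G_0(\xi)+\sum_{p=x,y}\chi_p(\xi)\,(A_p-G_0'(p))(\xi-p).
$$

As $\eta\to0$, the support of $\chi_p$ shrinks to $p$, and $\|\chi_p'(\xi)\|\,\|\xi-p\|=O(\eta)$. Uniformly on this support,

$$
G'(\xi)=(1-\chi_p(\xi))\,G_0'(p)+\chi_p(\xi)A_p+o(1).
$$

Both $G_0'(p)$ and $A_p$ have norm strictly below $\omega_0(\|p\|)$. So $G$ has all the required properties for small $\eta$. □

**Theorem 2.1.** *For each of methods 1–4 the following hold.*

*(i) Assume (C) and $\|x_0-\alpha\|<R$. Then the iteration is well defined and converges to $\alpha$. If $t=\|x_n-\alpha\|>0$, then*

$$
\|y_n-\alpha\|\le tg_1(t),\qquad\|z_n-\alpha\|\le tg_2(t),\qquad\|x_{n+1}-\alpha\|\le tg_3(t).\tag{2.3}
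$$

*(ii) Let $0<t<\rho$. There are $C^\infty$ operators on spaces $(\mathbb R^d,\|\cdot\|_1)$, satisfying (C) with $\alpha=0$, for which $\|x_0\|,\|y_0\|,\|z_0\|,\|x_1\|$ are simultaneously arbitrarily close to $t,\ tg_1(t),\ tg_2(t),\ tg_3(t)$.*

*(iii) The optimal radius is $R$.*

*Proof.* (i) Replacing $F$ by $F'(\alpha)^{-1}F(\alpha+\cdot)$, we may assume that $\alpha=0$ and $F'(0)=I$. Write $F(\xi)=\xi-G(\xi)$. Then $\|G'(\xi)\|\le\omega_0(\|\xi\|)$ and $\|G(\xi)\|\le W(\|\xi\|)$. With $A=G'(x)$ and $B=G'(y)$, one step from $x$ reads

$$
\begin{aligned}
y&=\left[I-\tfrac23(I-A)^{-1}\right]x+\tfrac23(I-A)^{-1}G(x),\\
z&=(I-M)x+MG(x),\\
x_+&=(K-I)(M-I)x-(K-I)MG(x)+KG(z).
\end{aligned}\tag{2.4}
$$

Let $t=\|x\|\le\|x_0\|$. The first line gives $\|y\|\le tg_1(t)<t$. Hence $y\in\Omega$, $\|B\|\le b$, and all the inverses exist. The other two lines give the remaining estimates in turn. By induction, $\|x_n\|\le g_3(\|x_0\|)^n\|x_0\|\to0$.

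(ii) Let $X$ be the $\ell^1$ space with basis $e_{w,l}$, where $w$ is a word of length at most $N$ and $l\in\{1,2,3\}$. Write $e_l$ for the basis vector with the empty word. Define

$$
Ae_{w,l}=a\,e_{Aw,l},\qquad Be_{w,l}=b\,e_{Bw,l},
$$

with value zero if $w$ has length $N$. All series can be evaluated at these operators, and $\|E(A,B)e_l\|\to|E|$ as $N\to\infty$.

Fix $\lambda>1$ and put

$$
x=\lambda te_1,\qquad h_x=\lambda W(t)e_2,\qquad h_z=\lambda W(tg_2(t))e_3.
$$

Define $y,z,x_+$ by (2.4), with $h_x,h_z$ in place of $G(x),G(z)$. Terms with different $l$ have disjoint supports. So the norms of $y,z,x_+$ tend to $\lambda tg_i(t)$, $i=1,2,3$, as $N\to\infty$.

The $e_1$-coordinates of $x,y,z$ are $\lambda t,\lambda t/3,0$, and $z\ne0$. Thus these points are distinct and nonzero, and $\|x-z\|=\|x\|+\|z\|$. For $s>0$ we have $\omega_0(s)<\omega_0(\lambda s)$ and $\lambda W(s)<W(\lambda s)$. Hence Lemma 2.1 applies for large $N$, with $A_x=A$ and $A_y=B$. For $F=I-G$ and $x_0=x$, the method produces exactly $y,z,x_+$. Taking $\lambda$ close to 1 proves (ii).

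(iii) If $R<t<\rho$, then (ii) gives an example in which one of $y_0,z_0,x_1$ has larger norm than $x_0$. Restrict $F$ to an open ball about zero of radius slightly greater than $\|x_0\|$. Conditions (C) still hold, but the iteration leaves the domain. Now let $t\downarrow R$. □

**Remark 2.1.** The operators in (ii) have Lipschitz derivatives, so they satisfy condition (a3) of [1] with a linear $\omega$ and with $\omega_1=1+\omega_0$. Therefore $R$ is the largest radius depending only on $\omega_0$ for which the monotone error estimates of [1, Theorem 2.1] can hold, even when $\Omega$ is the whole space.

We next evaluate (2.1) for methods 1–3. Put $\bar a=1/(1-a)$, $\bar b=1/(1-b)$ and $V=30b\bar b^2-6b\bar b-24b-18b^2$. For methods 1 and 2 let

$$
8k=4a+11a^2\bar a+15b\bar b^2-3b\bar b+15a(\bar b^2-1).
$$

For method 1 let

$$
\begin{aligned}
8m={}&3a\bar a^2-a\bar a+3b(\bar a^2+1)+9b^2\bar b,\\
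32\Delta={}&a^3(20\bar a+12a\bar a^2)+a^3b(33+66a+78a^2\bar a)+a(V-3b^3)\\
&+a^2b^2\bar a(36\bar b+45b\bar b^2)+a^2b\bar b(30\bar a+45a\bar a^2)-a^6b(6\bar a+9a\bar a^2)\\
&+12a^2b\bar a^2+a^2b^2\left[15\bar b^2(3\bar a-1)+45\bar a\bar b+9\bar a^2(5\bar b-1)\right],\\
32\Delta'={}&8a^2+24ab+18ab^2+3ab^3.
\end{aligned}
$$

For method 2 let

$$
\begin{aligned}
8m&=2a+5a^2\bar a+3(1+a)(\bar b^2-1),\\
32\Delta&=20a^3\bar a+aV+30a^2b\bar b(1+\bar b)-18a^2b+a^3b\bar a(108\bar b-15),\\
32\Delta'&=8a^2+24ab+18ab^2.
\end{aligned}
$$

For method 3 let

$$
\begin{aligned}
k&=\tfrac32(a+b)\bar a^2-a\bar a,\\
m&=a\bar a+\tfrac32b-\tfrac34(a+b)\bar a^2+\tfrac98(a+b)^2\bar a^3,\\
16\Delta&=b\left[6a^2+48a^3+a^4(120\bar a+36a\bar a^2)\right]+36b^2(\bar a^2-1-a),\\
16\Delta'&=b(12a+42a^2+36a^3).
\end{aligned}
$$

We say that $\omega_0$ is of *algebraic type* if it is a finite sum of terms $ct^\nu$ with $c>0$ algebraic and $\nu>0$ rational. Examples are $\omega_0(t)=t$ and the modulus $\frac18(\frac32t^{1/2}+t)$ of [1, Example 3.4].

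**Theorem 2.2.** *For methods 1–3, the quantities $k$ and $m$ are given by the formulas above, and*

$$
S=km-\Delta,\qquad\tilde S=S+k-\Delta'.\tag{2.5}
$$

*If $\omega_0$ is of algebraic type, then $R_1,R_2,R_3$ are algebraic numbers.*

*Proof.* Let $\kappa(w)$ and $\mu(w)$ be the coefficients of $K$ and $M$ on a nonempty word with $i$ letters $A$ and $j$ letters $B$. Call the word *mixed* if $i,j\ge1$. Expansion of the weights gives the following nonzero coefficients.

| | $A$ | $A^i$, $i\ge2$ | $B$ | $B^j$, $j\ge2$ | mixed words |
|---|---|---|---|---|---|
| $8\kappa$, methods 1, 2 | $-4$ | $11$ | $12$ | $15j-3$ | $-15$ if $i=1$ |
| $8\mu$, method 1 | $2$ | $3i-1$ | $6$ | $9$ | $-3$ if $j=1$ |
| $8\mu$, method 2 | $2$ | $5$ | $6$ | $3j+3$ | $-3$ if $i=1$ |

For method 3, $2\kappa$ equals $2-3i$ and $3$ for $j=0,1$ respectively. Likewise $16\mu$ equals $9i^2-21i+16$, $12-18i$ and $18$ for $j=0,1,2$. The other coefficients vanish. Summing absolute values gives $k$ and $m$.

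The coefficient of $w$ in $(K-I)(M-I)$ is $\sum\kappa(u)\mu(v)$, taken over the factorizations $w=uv$ into nonempty words. Let $P(w)$ be the sum of the positive terms and $-Q(w)$ the sum of the negative terms. Then

$$
S=km-2\sum_w\min\{P(w),Q(w)\}\,a^{i(w)}b^{j(w)}.\tag{2.6}
$$

Every word with terms of both signs occurs in the next table. Exponents are at least 1 unless indicated. The entries are multiplied by 64 for methods 1 and 2, and by 32 for method 3.

| Method | $w$ | $P$ | $Q$ |
|---|---|---|---|
| 1 | $A^i$, $i\ge3$ | $11(i-2)(3i-5)/2$ | $12i-16$ |
| | $A^iB$, $i\ge3$ | $78$ | $33(i-2)$ |
| | $B^jA^i$ | $(15j-3)(3i-1)$ | $(45j-54)_++(45i-60)_+$ |
| | $ABA^l$ | $12$ | $45l-15$ |
| | $A^iBA^l$, $i\ge2$ | $12$ | $33(i-1)$ |
| | $B^hAB^jA^l$, $h\ge0$, $j\ge2$ | $45$ | $45l-15$ |
| | $B^jABA^l$ | $45$ | $45(j+l)-24$ |
| | $B^jA^iBA^h$, $i\ge2$, $h\ge0$ | $45$ | $45j-9$ |
| 2 | $A^i$, $i\ge3$ | $55i-143$ | $20$ |
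| | $B^jA$ | $30j-6$ | $9(j-1)(5j-2)/2$ |
| | $B^jA^2$ | $75j-15$ | $30$ |
| | $B^jA^i$, $i\ge3$ | $75j-15$ | $75$ |
| | $AB^jA$ | $45j-33$ | $30$ |
| | $B^lAB^jA$ | $45j$ | $30$ |
| | $A^iB^j$, $i\ge3$ | $33(j+1)$ | $33$ |
| 3 | $A^iB$ | $3(i-1)(3i^2-9i+8)$ | $36i-24$ |
| | $A^iBA^lB$, $i,l\ge0$ | $36$ | $9(3i^2-i+3l^2-l)$ |

We check that no word is missing. A *run* is a maximal block of equal letters.

* *Method 1.* In a nonzero term, $u$ contains every run of $B$'s except possibly the last. Suppose that $w$ starts with $A$ and has at least four runs, or starts with $B$ and has at least five. Then $u$ is mixed, so it has only one $A$ and must end just before the second run of $A$'s. There is thus at most one nonzero term. The seven shorter patterns of runs are read off directly from the coefficients.
* *Method 2.* If $w$ has at most two letters $A$, every nonzero term has sign $(-1)^{i(w)}$, except the term with $v=A$. If $w$ has at least three, then $u$ or $v$ must be $A^s$ with $s\ge2$. Two nonzero terms then occur only for $A^i$, $A^iB^j$ and $B^jA^i$.
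* *Method 3.* Every nonzero term has sign $-(-1)^{j(w)}$, except the term with $v=B$.

In the row $B^jA^i$ of method 1, we have $P<Q$ exactly when $i=1,\ j\ge4$ or $j=1,\ i\ge6$. In every other row, the same side is the minimum for all but finitely many words. Summing the geometric series in (2.6) and their derivatives gives $S=km-\Delta$.

For $(K-I)M$, the factorization with empty $v$ is also allowed, and $km$ in (2.6) becomes $k(1+m)$. For methods 1 and 2, the minimum can change only at $A^2$, where $(P,Q)$ passes from $(0,8)$ to $(88,8)$, and at $B^jA$, where $Q$ increases by 120. For method 3, it can change only at $A^iB$, where $P$ increases by 48. These changes add up to $\Delta'$, which proves (2.5).

If $\omega_0$ is of algebraic type, the $g_i$ are therefore semialgebraic functions defined over the real algebraic numbers. The unique solution of (2.2) is then algebraic. □

## 3. Transcendental radii

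For method 4 we introduce

$$
p=\frac a2,\quad q=\frac{3b}2,\quad\sigma=p+q,\quad\tau=p+\frac q{1-\sigma},\quad\gamma=\frac{q\sigma}{(1-\sigma)^2},
$$

and the integers

$$
\ell_n=\tfrac23\big(1-(-2)^n\big)-n,\qquad(\ell_0,\ell_1,\dots)=(0,1,-4,3,-14,17,-48,79,\dots).
$$

For an integer $\ell$ put

$$
H(\ell)=p|\ell|+q\sum_{h\ge0}\sigma^h|h-\ell|=
\begin{cases}\tau|\ell|+\gamma,&\ell\le0,\\ \tau\ell-\gamma+2\gamma\sigma^\ell,&\ell\ge0.\end{cases}\tag{3.1}
$$

**Lemma 3.1.** *For method 4,*

$$
k=\frac\sigma{1-\sigma},\qquad 2m=k+\frac a{1-a}-\frac a{1-p^2},\tag{3.2}
$$

$$
S=\frac12\sum_{n\ge0}p^nH(\ell_n),\qquad\tilde S=\frac12\sum_{n\ge0}p^nH(\ell_n-2).\tag{3.3}
$$

*Moreover, $g_3(R_4)=1$ for every $\omega_0$.*

*Proof.* We have $K=(I+\frac12A-\frac32B)^{-1}$, so $\kappa(w)=(-\frac12)^{i(w)}(\frac32)^{j(w)}$. Since $M=\frac12[(I-A)^{-1}+K]$, we have $\mu(A^s)=\frac12\kappa(A^s)(1+(-2)^s)$, and $\mu=\frac12\kappa$ on all other words. This gives (3.2).

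Each nonempty word $w$ is uniquely of the form $A\cdot A^n$ or $uB\cdot A^n$, with $n\ge0$. Let $h$ be the length of $u$, and put $h=0$ in the first case. The word has $h+n$ factorizations into two nonempty words. The second factor is a power of $A$ exactly when its length is at most $n$. As $\kappa$ is multiplicative, the coefficient of $w$ in $(K-I)(M-I)$ is

$$
\tfrac12\kappa(w)\Big(h+n+\sum_{s=1}^n(-2)^s\Big)=\tfrac12\kappa(w)(h-\ell_n).\tag{3.4}
$$

Its coefficient in $(K-I)M$ is $\frac12\kappa(w)(h-\ell_n+2)$. Summing absolute values gives (3.3).

Now let $t=R_4$, so that $g_1,g_2,g_3\le1$. The inequality $g_1\le1$ means $2a+\beta\le1$, and in particular $a<\frac12$. We exclude $g_1=1$ and $g_2=1$.

Suppose that $g_1=1$. Then $b=a$ and $1+\beta=2(1-a)$. The words of length at most two give $m\ge a+\frac52a^2$. Hence

$$
1+g_2=(1+m)(1+\beta)\ge2+a^2(3-5a)>2,
$$

a contradiction.

Suppose that $g_2=1$. Then $\beta=(1-m)/(1+m)$ and $m<1$, and $2a+\beta\le1$ becomes $a/(1-a)\le m$. By (3.2), $2m\le k+a^2/(1-a)\le k+am$. Thus

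$$
k\ge m(2-a)>\tfrac32m.\tag{3.5}
$$

At the scalars $A=-a$, $B=b$, the series $(K-I)(M-I)$ has the value $s_0=\frac12k\left(k-\frac a{1+a}\right)$, and $(K-I)M$ has the value $s_0+k$. By (3.4), the words $AA$ and $BA$ contribute negative terms to $s_0$, with total $-p\sigma/2$. Therefore $S\ge s_0+p\sigma$ and $\tilde S\ge s_0+k$. Insert these bounds in (2.1), using $g_2=1$ and $\sigma=k/(1+k)$. We obtain

$$
(1+m)(g_3-1)\ge k\Phi-2m,\qquad\Phi=k-\frac a{1+a}+2(1-m)+\frac{(1+m)a}{2(1+k)}.
$$

The expression $\Phi$ increases with $k$. After substituting $k=m(2-a)$, it decreases with $m$. Consequently

$$
\Phi\ge2-a-\frac a{1+a}+\frac a{3-a}=2-a-\frac{2a(1-a)}{(1+a)(3-a)}>\frac32-\frac16=\frac43.
$$

With (3.5) this gives $g_3>1$, again a contradiction. □

We use the following case of Mahler's theorem [11]; see [13, Theorem 1.2].

*Let $f$ be a power series with coefficients in a number field $\mathbb K$, convergent in the unit disc and not algebraic over $\mathbb K(\zeta)$. Suppose that $f(\zeta^d)=c_1f(\zeta)+c_2(\zeta)$, where $d\ge2$ is an integer, $c_1\in\mathbb K\setminus\{0\}$ and $c_2\in\mathbb K[\zeta]$. Then $f(\zeta_0)$ is transcendental for every algebraic $\zeta_0$ with $0<|\zeta_0|<1$.*

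**Theorem 3.1.** *If $\omega_0$ is of algebraic type, then the optimal radius $R_4$ of the Newton–Jarratt method under (C) is transcendental.*

*Proof.* Suppose that $t=R_4$ is algebraic. Then $a,\beta,b,p,q,\sigma,\tau,\gamma$ are positive algebraic numbers. By (3.2), so are $k$, $m$, $g_2(t)$ and $W(tg_2(t))$.

We have $\ell_n\le0$ for even $n$, and $\ell_n\ge3$ for odd $n\ge3$. The sums of $p^n$ and of $p^n\ell_n$ over either of these sets of indices converge, because $2p<1$. They are values of rational functions of $p$ over $\mathbb Q$, and so are algebraic. Put

$$
\Psi=\sum_{n\ge3,\ n\text{ odd}}p^n\sigma^{\ell_n}.
$$

By (3.1) and (3.3), both $S-\gamma\Psi$ and $\tilde S-\gamma\sigma^{-2}\Psi$ are algebraic. The equation $g_3(t)=1$ of Lemma 3.1 now shows that $\gamma(1+\beta\sigma^{-2})\Psi$ is algebraic. Hence $\Psi$ is algebraic.

On the other hand, $\ell_{2j-1}=(4^j+5)/3-2j$, so

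$$
\Psi=\frac{\sigma^{5/3}}p\sum_{j\ge2}\lambda^j\zeta_0^{4^j},\qquad\lambda=\frac{p^2}{\sigma^2},\qquad\zeta_0=\sigma^{1/3}\in(0,1).
$$

The series $f(\zeta)=\sum_{j\ge0}\lambda^j\zeta^{4^j}$ satisfies $f(\zeta^4)=(f(\zeta)-\zeta)/\lambda$. Its radius of convergence is 1. By Hadamard's gap theorem the unit circle is its natural boundary, so $f$ is not an algebraic function. Mahler's theorem shows that $f(\zeta_0)$, and hence $\Psi$, is transcendental. This is a contradiction. □

Transcendence also occurs under the full Lipschitz condition

$$
\|F'(\alpha)^{-1}(F'(x)-F'(y))\|\le L\|x-y\|\qquad(x,y\in\Omega),\tag{3.6}
$$

and with an extremal operator defined on the whole space. The following method is designed only to show this. With $\mathcal N(x)=x-F'(x)^{-1}F(x)$, put

$$
y_n=\mathcal N(x_n),\quad z_n=\mathcal N(y_n),\quad v_n=\mathcal N(z_n),\quad x_{n+1}=v_n-\Gamma F'(z_n)^{-1}F(v_n),\tag{3.7}
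$$

where

$$
\Gamma=(DE-E^2D)D,\quad D=F'(z_n)^{-1}(F'(y_n)-F'(x_n)),\quad E=F'(z_n)^{-1}F'(y_n)-I.
$$

The extremal operator will act on binary trees. Tree expansions of numerical methods go back to Butcher [4], and their use for Newton iterates appears in [7].

We also need a consequence of Nesterenko's theorem [3, 6]: *the theta constant $\theta_2(\zeta)=2\zeta^{1/4}\sum_{n\ge0}\zeta^{n(n+1)}$ is transcendental for algebraic $\zeta\in(0,1)$.* Equivalently, $\vartheta(c)=\sum_{n\ge0}c^{n(n+1)/2}$ is transcendental for algebraic $c\in(0,1)$.

**Theorem 3.2.** *Under (c1), (3.6) and (c3), method (3.7) has order eight and optimal radius $R^*/L$, where $R^*\in(0,\frac23)$ is transcendental. Some quadratic operator satisfying these conditions on all of $\ell^1$ has an orbit with $\|x_n-\alpha\|=R^*/L$ for every $n$.*

*Proof.* Normalize so that $L=1$, $\alpha=0$ and $F'(0)=I$. For $0<t\le\frac23$ put

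$$
\varphi(t)=\frac{t^2}{2(1-t)},\qquad a=t,\quad b=\varphi(a),\quad c=\varphi(b),\quad\delta=\varphi(c).
$$

Write the derivatives at $x_n,y_n,z_n$ as $I-A$, $I-B$, $I-C$, and put $\bar C=(I-C)^{-1}$. Then $D=\bar C(A-B)$ and $E=\bar C(C-B)$. Extend $|\cdot|$ to three letters by giving $C$ the weight $c$.

If $\|x_n\|=t$, the classical estimate $\|\mathcal N(x)\|\le\varphi(\|x\|)$ of [15] gives

$$
\|x_{n+1}\|\le tg(t),\qquad\text{where}\quad tg(t)=\delta+|\Gamma|\,\frac{\delta+\delta^2/2}{1-c}.\tag{3.8}
$$

The function $g$ is continuous and strictly increasing, $g(t)\sim t^7/128$ at zero, and $g(\frac23)>1$. Let $R^*$ be the solution of $g(t)=1$. The method converges whenever $\|x_0\|<R^*$.

*Equality in (3.8).* Consider the formal commutative, nonassociative products of copies of a symbol $e$, which we call trees. Every tree other than $e$ has a unique unordered pair of factors. Let $X$ be the $\ell^1$ space on the trees, with the product extended bilinearly. Then $\|ff'\|\le\|f\|\,\|f'\|$, with equality if $f=f'$ or if the supports are disjoint.

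The operator $F(x)=x-\frac12x^2$ satisfies (3.6). Writing $L_xf=xf$, we have

$$
F'(x)=I-L_x,\qquad\mathcal N(x)=-\tfrac12(I-L_x)^{-1}x^2.
$$

We use the following observation. Let $\mathcal S$ be a set of trees containing $e$ and closed under taking factors. Let vectors $p_i$ have disjoint supports in $\mathcal S$. Let vectors $f_j$ have disjoint supports outside $\mathcal S$, consisting of trees with both factors or neither factor in $\mathcal S$. Then the vectors $L_{p_{i_1}}\cdots L_{p_{i_n}}f_j$, $n\ge0$, have disjoint supports, and their norms are $\|p_{i_1}\|\cdots\|p_{i_n}\|\,\|f_j\|$. Indeed, each multiplication produces trees outside $\mathcal S$ with exactly one factor in $\mathcal S$, so the multiplications can be undone in only one way.

Start from $x=te$ and let $y,z,v,x_+$ be given by (3.7). Apply the observation three times:

* with $\mathcal S_1=\{e\}$, multiplier $x$ and vector $x^2$, to get $\|y\|=b$;
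* with $\mathcal S_2=\mathcal S_1\cup\operatorname{supp}y$, multiplier $y$ and vector $y^2$, to get $\|z\|=c$;
* with $\mathcal S_3=\mathcal S_2\cup\operatorname{supp}z$, multipliers $x,y,z$ and vectors $z^2,v^2$, to get in particular $\|v\|=\delta$.

These sets are closed under taking factors. Every tree of $\mathcal S_{i+1}$ other than $e$ has a factor in $\mathcal S_i$. Hence $y^2$ is supported outside $\mathcal S_2$, and $z^2$, $v$, $v^2$ are supported outside $\mathcal S_3$, as required. Now

$$
x_+=-\tfrac12(\bar C-\Gamma\bar C^2)z^2+\tfrac12\Gamma\bar Cv^2.
$$

Every word of $\Gamma$ ends in $A$ or $B$, so no cancellation occurs in the products and the difference shown. The third application therefore gives $\|x_+\|=tg(t)$. In particular, the order is exactly eight.

*A nonconvergent orbit.* Take $t=R^*$ and let $\mathcal U=\operatorname{supp}x_+$. Every tree of $\mathcal U$ lies outside $\mathcal S_3$ and has a factor in $\mathcal S_3$. Products of members of $\mathcal U$ lie outside $\mathcal S_3$, so no member of $\mathcal U$ is a product of two or more members. Thus a product of members of $\mathcal U$ decomposes into them in only one way.

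Let $\pi$ be the linear multiplicative map with $\pi(e)=x_+/t$. It sends distinct trees to vectors with disjoint supports, and these vectors have norm 1 by induction. Hence $\pi$ is an isometry of $X$ into itself. It commutes with the step (3.7). So $x_n=\pi^n(te)$, and $\|x_n\|=R^*$ for all $n$.

*Transcendence.* Group the words of $\Gamma$ by the number of letters other than $C$. The part with two such letters is

$$
\sum_{i,j\ge0}\Big(j-\binom i2\Big)C^i(A-B)C^j(A-B).
$$

The part with three consists of the terms $C^iYC^jZC^l(A-B)$, with coefficients $-1$, $i+j$ and $1-i-j$ for $YZ=AB$, $BA$ and $BB$ respectively. The part with four is $-(\bar CB)^2D^2$. The norms of the last two parts are rational functions of $a,b,c$ over $\mathbb Q$.

For the first part we use, for integers $\ell\ge0$,

$$
\sum_{j\ge0}|j-\ell|\,c^j=\frac\ell{1-c}+\frac{2c^{\ell+1}-c}{(1-c)^2}.
$$

Taking $\ell=\binom i2$ and summing against $c^i$ gives

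$$
|\Gamma|=r(a,b,c)+\frac{2c(a+b)^2}{(1-c)^2}\,\vartheta(c),
$$

where $r$ is a rational function over $\mathbb Q$ whose denominator is a power of $1-c$. If $R^*$ were algebraic, then $a,b,c,\delta$ would be algebraic, and $g(R^*)=1$ would force $\vartheta(c)$ to be algebraic. This is impossible. □

## 4. Numerical examples

**Example 4.1.** Let $\omega_0(t)=t$. Then

$$
a=t,\qquad b=\frac t3+\frac{t^2}{1-t},\qquad g_3=S+\frac t2\left[\tilde S+(1+k)g_2^2\right],
$$

and $g_1<1$ for $t<0.4$. Theorem 2.2 and Lemma 3.1 give the following values, rounded to three decimals.

| Method | $t$ | $k$ | $m$ | $S$ | $\tilde S$ | $g_2$ | $g_3$ |
|---|---|---|---|---|---|---|---|
| 3 | 0.277 | 0.981 | 0.672 | 0.571 | 1.461 | 0.903 | 0.997 |
| 3 | 0.278 | 0.990 | 0.679 | 0.582 | 1.480 | 0.913 | 1.019 |
| 2 | 0.303 | 1.357 | 0.499 | 0.535 | 1.807 | 0.727 | 0.997 |
| 2 | 0.304 | 1.370 | 0.504 | 0.545 | 1.829 | 0.732 | 1.016 |
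| 1 | 0.304 | 1.370 | 0.530 | 0.511 | 1.795 | 0.763 | 0.993 |
| 1 | 0.305 | 1.383 | 0.535 | 0.520 | 1.816 | 0.769 | 1.012 |
| 4 | 0.309 | 1.067 | 0.599 | 0.532 | 1.514 | 0.846 | 0.995 |
| 4 | 0.310 | 1.079 | 0.605 | 0.544 | 1.536 | 0.854 | 1.017 |

Thus $R_3<R_2<R_1<R_4$. For $\omega_0(t)=L_0t$ the radii are divided by $L_0$.

Examples 3.1 and 3.2 of [1] have $L_0=e-1$ and $L_0=7.5$, and the radii reported there are $0.0837\ldots$ and $0.0159\ldots$. We obtain $R_1>0.176$ and $R_1>0.0405$, without using $\omega$ or $\omega_1$.

**Example 4.2.** Keep $\omega_0(t)=t$. Estimating the substeps separately amounts to replacing $S$ by $km$ and $\tilde S$ by $k(1+m)$. At $t=0.292$, the resulting bounds for $g_3$ are $1.007$ for method 1 and $0.961$ for method 2. Such an analysis ranks method 2 above method 1, which is the reverse of the true order.

**Example 4.3.** The true order of methods 1 and 2 depends on the modulus. Let $\omega_0(t)=t^\nu$, and choose $t$ so that $b=\frac15$. Then $g_1<1$, because $g_1=1$ gives $b=a>\frac13$. As $\nu\to\infty$, we have $g_1=(b/a)^{1/\nu}\to1$ and $\beta\to0$, so $a\to\frac12$.

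For method 1, $g_2\to1.05625$. For method 2, $g_2\to0.753\ldots$ and $g_3\to0.991\ldots$. Hence $R_1<R_2$ for all large $\nu$.

## 5. Conclusion

Under a center condition alone, the ball comparison of [1] can be carried out exactly. For moduli of algebraic type, the three methods considered there have algebraic optimal radii. The Newton–Jarratt method uses the same evaluations, but its optimal radius is transcendental, so every algebraic radius proved for it under these conditions can be enlarged. We have not determined the optimal radii of methods 1–4 when a second modulus $\omega$ is also prescribed. Nor have we determined how far nonmonotone convergence extends when (c2) holds on the whole space.
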